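# Community membership identification with query bounds independent of the size of the graph

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A connected community $C$ is hidden in a known graph on $n$ nodes. We are given a seed set $S\subseteq C$ and may ask whether individual nodes belong to $C$. Let $c\ge1$ be the number of edges leaving $C$. Kloumann and Kleinberg showed that $O(c\log n)$ queries identify $C$, provided that each component of its complement contains a known non-member.

Under the same hypotheses we remove the dependence on $n$. For any set $T$ of nodes, $C\cap T$ can be found exactly with $O(c\log(2+|C\cap T|/c))$ queries. For any target $m$ and any $\varepsilon\le1/2$, $O(c\log(1/\varepsilon))$ queries either certify $m$ members or settle the status of all but $\varepsilon m$ nodes of the graph. In particular, if $|C|\ge2m$, then $O(c)$ queries certify $m$ members, however large $m$ is.

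We also consider the case in which no non-members are known. For any $m\ge k>8c$, a budget of $k$ queries yields a list of at most $m$ nodes containing at least $\min((1-6c/k)m,\,|C-S|)$ new members. The earlier guarantee was $\min(k-c,\,|C-S|)$.

The algorithms are deterministic, run in polynomial time, and do not know $c$. Worst-case lower bounds, valid for randomized algorithms, match the two query bounds and the loss $cm/k$ up to constant factors.

**Keywords:** Seed set expansion, Membership queries, Minimum cuts

## 1. INTRODUCTION

An expert who can recognize the members of a group is usually able to examine only a tiny part of a network. Any list of members that is much longer than the list of questions must therefore be inferred from the graph. How much can be inferred from a given number of answers?

Kloumann and Kleinberg [12] posed two versions of this question for a connected community $C$ with seed set $S$ and $c$ outgoing edges. In *seed set expansion*, the aim is to gather members, and they showed that $k$ queries gather at least $\min(k-c,|C-S|)$ new ones. In *enumeration*, the aim is to determine $C$. They showed that $O(c\log n)$ queries suffice when a known non-member lies in each component of $G-C$.

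Related results in active learning [1, 8] give bounds in terms of the number $b\le2c$ of endpoints of outgoing edges. They replace $\log n$ by $\log(n/b)$, and they pay this logarithm less often when the outgoing edges are clustered.

**The present work: Guarantees for partial answers.** These results leave a gap. The expansion guarantee gives at most one member per query. The enumeration guarantees describe only the end of a search whose length grows with $n$. Neither says how to find a million members with a number of queries that depends on the boundary alone. Neither offers a saving when we care about only a few nodes of a huge graph. We show that both are possible, using a single procedure that surrounds the community with known non-members.

**The present work: Summary of the bounds.** Our main result is Theorem 2. It holds under the hypotheses of the enumeration theorem of [12], and it maintains sets $A\subseteq C\subseteq B$ that are correct at all times. Its consequences include the following, for $0<\varepsilon\le1/2$.

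1. Given a target $m$, after $O(b\log(1/\varepsilon))$ queries either $|A|\ge m$ or $|B-A|\le\varepsilon m$.
2. With no target, $|B-A|\le\varepsilon|C|$ after $O(b\log(1/\varepsilon)+b\log\log(4+|C|/b))$ queries.
3. For any $T\subseteq V$, the set $C\cap T$ is found exactly with $O(b\log(2+|C\cap T|/b))$ queries.

The case $T=V$ of the third statement implies the $O(c\log n)$ bound. The first and third bounds are optimal in the worst case, up to constant factors. In the second, some $\log\log$ term is necessary, but we do not know whether it must be multiplied by $b$.

Theorem 1 treats seed set expansion and uses no known non-members. For $k>8c$, it keeps the precision $1-O(c/k)$ of the earlier algorithm while allowing a list of any length $m\ge k$.

## 2. SETUP: MODEL, CERTIFICATES, EXAMPLE

**Model.** The undirected graph $G=(V,E)$ is known. A query names a node, and the answer says whether it lies in $C$. We use two assumptions.

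- **(A+)** A set $S\subseteq C$ is given, and it meets every component of $G[C]$.
- **(A−)** A set $Z\subseteq V-C$ is given, and it meets every component of $G-C$.

Assumption (A+) holds whenever $C$ is connected and $S$ is nonempty, as in [12].

For $Y\subseteq V$, let $\Gamma(Y)$ be the set of nodes outside $Y$ that have a neighbor in $Y$, and let $\overline Y=Y\cup\Gamma(Y)$. Put
$$\beta=|\Gamma(C)|,\qquad \beta'=|\Gamma(V-C)|,\qquad b=\beta+\beta'.$$
Then $\beta\le c$ and $b\le2c$. None of these numbers is given to the algorithms.

We assume $c\ge1$. Under both assumptions, $c=0$ exactly when no path joins $S$ to $Z$, and then no queries are needed.

**Weights.** Nodes may have known non-negative integer weights $w(u)$, and $w(Y)$ denotes the total weight of $Y$. Polynomial time means polynomial in $n$ and in the bit length of the numerical inputs. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

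**Certificates.** Under (A+), a node is certainly a non-member once known non-members separate it from $S$. Under (A−), a node is certainly a member once known members separate it from $Z$. The sets $A$ and $V-B$ will consist of nodes certified in this way, or queried directly.

**An example.** Let $G$ be a cycle containing a seed $s$ and a known non-member $z$. Suppose that the two arcs between them have about $\sqrt n$ and $n-\sqrt n$ nodes. An algorithm that always bisects a shortest path between opposite labels spends about $\frac12\log n$ queries on the short arc. During that time it learns nothing about the long arc, which may hold nearly all of $C$. Alternating between the arcs instead halves the undetermined region every two queries.

In a general graph, paths cannot be treated separately like this. A positive answer in the middle of a path may certify no other node, because non-members can reach $Z$ by going around it. We need to choose queries that together form a separator and that cut off a large weight.

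## 3. RESULTS: ENCLOSING A HIDDEN SET

We will apply the following procedure both to $C$ and to $V-C$, so we state it for a general hidden set $D$.

**LEMMA 1.** *Suppose that we have a membership oracle for $D\subseteq V$ and a set $D_0\subseteq D$ meeting every component of $G[D]$. Let $d=|\Gamma(D)|$, which need not be known. Given weights $w$ and positive integers $\tau$ and $M$, a deterministic polynomial-time procedure makes fewer than $M/\tau+4d+1$ queries and returns one of the following:*

*(a) a set $X\supseteq D$ with $w(X)<M$ and $w(X-D)\le2\tau d$;*

*(b) integer weights $y$ with $0\le y\le w$, $y(V)=M$, and $y(V-D)\le2\tau d$.*

The rest of this section proves the lemma.

### 3.1 A price for the boundary

Let $P$ consist of $D_0$ and the nodes that have received the answer yes in this run. Let $N$ consist of the nodes that have received the answer no. Give each node a price: $p(u)=\tau$ for $u\in N$, and $p(u)=2\tau$ otherwise. Call $Y$ *admissible* if $P\subseteq Y\subseteq V-N$, and define its cost by
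$$f(Y)=w(Y)+p(\Gamma(Y)).$$

We have $p(\Gamma(Y))=p(\overline Y)-p(Y)$, and
$$\overline{Y\cup Y'}=\overline Y\cup\overline{Y'},\qquad \overline{Y\cap Y'}\subseteq\overline Y\cap\overline{Y'}.$$
Hence $f$ is submodular. Admissible sets are closed under union and intersection, so there is a unique largest admissible set of minimum cost. Call it $X$. For every admissible $Y$,
$$f(X\cup Y)\le f(Y)+f(X)-f(X\cap Y)\le f(Y).\tag{1}$$

To compute $X$, form a network with a source, a sink, and two copies $u_{\rm in},u_{\rm out}$ of each node. Its arcs are:

- $u_{\rm in}\to u_{\rm out}$, of capacity $p(u)$;
- $u_{\rm out}\to u'_{\rm in}$, of infinite capacity, for each neighbor $u'$ of $u$;
- source $\to u_{\rm out}$, of infinite capacity, for $u\in P$;
- $u_{\rm out}\to$ sink, of capacity $w(u)$ for $u\notin N$ and infinite capacity for $u\in N$.

In any finite cut, the set $Y$ of nodes whose out-copy is on the source side is admissible, and the cut has capacity at least $f(Y)$. Conversely, for admissible $Y$, placing the out-copies of $Y$ and the in-copies of $\overline Y$ on the source side gives capacity exactly $f(Y)$. Thus the maximum flow has value $f(X)$, and the minimum cut with the largest source side gives $X$.

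### 3.2 Which node should be queried?

We maintain the invariant $N\subseteq\Gamma(X)$, which holds initially because $N$ is empty. We measure progress by
$$\Psi=w(X)+\tau|\Gamma(X)|.$$
An arbitrary neighbor of $X$ may be a poor query, since a yes might add only one light node to $X$. The next lemma finds a node far enough from $X$ for a yes to make progress, yet close enough for a no to move the boundary onto it.

**LEMMA 2.** *If $N\subsetneq\Gamma(X)$, there is a node $v\notin P\cup N$ with the following properties. After either answer at $v$, the invariant still holds and $\Psi$ has not decreased. After the answer yes, $\Psi$ has increased by at least $\tau$.*

PROOF. For admissible $Y\supseteq X$, put $\gamma(Y)=|\Gamma(Y)|-|\Gamma(X)|$. Every node of $N$ has a neighbor in $X$ and lies outside $Y$, so $N\subseteq\Gamma(Y)$. Therefore
$$f(Y)-f(X)=w(Y-X)+2\tau\gamma(Y)\ge0.\tag{2}$$
Call such a set $Y$ *near* if $\gamma(Y)=0$ and $w(Y-X)<\tau$. The set $X$ itself is near.

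Let $Y$ and $Y'$ be near. Their union and their intersection each add weight less than $2\tau$ to $X$. Since $\gamma$ is an integer, (2) shows that $\gamma(Y\cup Y')\ge0$ and $\gamma(Y\cap Y')\ge0$. On the other hand,
$$\gamma(Y)+\gamma(Y')-\gamma(Y\cup Y')-\gamma(Y\cap Y')=|\overline Y\cap\overline{Y'}|-|\overline{Y\cap Y'}|\ge0.$$
So both sides are zero, as are all four values of $\gamma$. It follows that $Y\cap Y'$ is near and that $\overline Y\cap\overline{Y'}=\overline{Y\cap Y'}$.

Now let $Y_1,\dots,Y_r$ be all the near sets, and let $R$ be their union. For nonempty $I\subseteq\{1,\dots,r\}$, write $Y_I=\bigcap_{i\in I}Y_i$. By induction, $Y_I$ is near and $\bigcap_{i\in I}\overline{Y_i}=\overline{Y_I}$. Applying inclusion–exclusion to both $\overline R$ and $R$ gives
$$|\Gamma(R)|=\sum_{I\ne\emptyset}(-1)^{|I|+1}\bigl(|\overline{Y_I}|-|Y_I|\bigr)=|\Gamma(X)|\sum_{I\ne\emptyset}(-1)^{|I|+1}=|\Gamma(X)|.$$
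Since $|\Gamma(X)|>|N|$, we can choose $v\in\Gamma(R)-N$. This node lies in no near set, so in particular $v\notin P$. Also, $v\in\Gamma(Y^*)$ for some near set $Y^*$.

Let $X'$ be the largest minimizer after the answer at $v$. Below, $f$, $\gamma$ and $N$ refer to the state before the answer.

*Suppose the answer is yes.* Prices do not change, and the admissible sets are now the old ones that contain $v$. The set $X\cup X'$ is one of them, and (1) gives $f(X\cup X')\le f(X')$. Hence $X\subseteq X'$, and the invariant persists. The change in $\Psi$ is
$$\Delta=w(X'-X)+\tau\gamma(X').$$
If $\gamma(X')\ge1$, then $\Delta\ge\tau$. If $\gamma(X')\le-1$, then (2) gives $\Delta\ge-\tau\gamma(X')\ge\tau$. If $\gamma(X')=0$, then $w(X'-X)\ge\tau$, because $X'$ contains $v$ and so is not near. Thus $\Delta\ge\tau$ in every case.

*Suppose the answer is no.* The admissible sets are now the old ones that avoid $v$. The new cost $f'(Y)$ equals $f(Y)-\tau$ if $v\in\Gamma(Y)$, and equals $f(Y)$ otherwise. By (2),
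$$f'(Y^*)=f(X)+w(Y^*-X)-\tau<f(X).$$
A set whose boundary omits $v$ still costs at least $f(X)$, so $v\in\Gamma(X')$. The set $X\cup X'$ also avoids $v$ and has $v$ on its boundary. By (1),
$$f'(X\cup X')=f(X\cup X')-\tau\le f(X')-\tau=f'(X').$$
Hence $X\subseteq X'$ and $N\cup\{v\}\subseteq\Gamma(X')$. The change in $\Psi$ is again $\Delta$. It is non-negative if $\gamma(X')\ge0$, and by (2) it is also non-negative if $\gamma(X')<0$. ∎

The near sets are needed only for the existence proof. To find a node with the stated properties, try both answers for every candidate. This takes at most $2n$ minimum cut computations and no queries.

### 3.3 The procedure

PROOF OF LEMMA 1. Repeat the following step. Compute $X$ and $h=f(X)-\tau|N|$.

- If $h\ge M$, stop with outcome (b), constructed below.
- Otherwise, if $\Gamma(X)=N$, stop and return $X$.
- Otherwise, query a node as in Lemma 2.

No node is queried twice, so the procedure stops in polynomial time.

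At every stage $X\cap D$ is admissible, so $f(X)\le f(X\cap D)$. A neighbor of $X\cap D$ that lies outside $X\cap D$ belongs either to $\Gamma(X)\cap D$ or to $\Gamma(D)$. Cancelling common terms, we obtain
$$w(X-D)+p(\Gamma(X)-D)\le p(\Gamma(D))\le2\tau d.$$
Since $N\subseteq\Gamma(X)-D$, this gives
$$w(X-D)+\tau|N|\le2\tau d.\tag{3}$$
In particular, there are at most $2d$ negative answers.

Consider the moment just before any query, when $h<M$. By Lemma 2, the number of positive answers so far is at most $\Psi/\tau$. Also $\Psi\le f(X)=h+\tau|N|$. The number of queries so far is therefore less than $M/\tau+2|N|\le M/\tau+4d$. Adding one for the last query proves the query bound.

Suppose that the procedure returns $X$. Then $\Gamma(X)=N$ is disjoint from $D$, so no edge of $G[D]$ leaves $X$. As $D_0\subseteq X$, it follows that $D\subseteq X$. We have $w(X)=h<M$, and (3) bounds $w(X-D)$. This is outcome (a).

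Suppose instead that $h\ge M$. Take an integral maximum flow in the network of §3.1. For $u\notin N$, let $y(u)$ be the flow from $u_{\rm out}$ to the sink, and put $y(u)=0$ on $N$. Then $0\le y\le w$. For $u\in N$, the only arc entering $u_{\rm out}$ has capacity $\tau$. Hence $y(V)\ge f(X)-\tau|N|\ge M$.

The source feeds only nodes of $P\subseteq D$. Any flow reaching the out-copy of a node outside $D$ must therefore use an arc $u_{\rm in}\to u_{\rm out}$ with $u\in\Gamma(D)$. Thus $y(V-D)\le2\tau d$. Decreasing entries of $y$ until $y(V)=M$ gives outcome (b). ∎

## 4. RESULTS: SEED SET EXPANSION

Without known non-members, an algorithm cannot in general certify more new members than it queries. On a cycle where every answer has been yes, any unqueried node outside $S$ could be the only non-member. A longer list must tolerate some errors, and the following theorem determines how many.

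**THEOREM 1.** *Assume (A+), and let $m\ge k\ge1$ be integers. A deterministic polynomial-time algorithm makes at most $k$ queries and outputs a list $L\subseteq V-S$ of at most $m$ nodes. If $k>8\beta$, then $L$ contains at most $6\beta m/k$ non-members, and either $|L|=m$ or $C-S\subseteq L$. In particular,*
$$|L\cap C|\ge\min\bigl((1-6\beta/k)\,m,\ |C-S|\bigr).$$

*The loss is optimal up to a constant factor. Whenever $1\le c\le k\le m/2$, there is a distribution on connected communities with $\beta=c$ outgoing edges and $|C-S|=m$ on which every algorithm with $k$ queries and a list of length at most $m$ misses at least $cm/(16k)$ members in expectation.*

PROOF. Apply Lemma 1 to $D=C$ and $D_0=S$. Take $w$ to be the indicator of $V-S$, and take $M=m$ and $\tau=\lceil2m/k\rceil\le3m/k$. If the procedure requests more than $k$ queries, stop it and output the empty list. This cannot happen when $k>8\beta$, because then $M/\tau+4\beta+1<k+1$.

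In outcome (a), output $X-S$. In outcome (b), output the $m$ nodes with $y(u)=1$. Either list has at most $2\tau\beta\le6\beta m/k$ non-members.

For the lower bound, let $\ell=\lfloor m/(2k)\rfloor\ge m/(4k)$. Attach to a single seed $2k+c$ paths of $\ell$ nodes each, called legs, together with $m-2k\ell$ additional leaves. Obtain $C$ by removing $c$ legs chosen uniformly at random.

By averaging, it suffices to consider deterministic algorithms. We may assume that a query reveals the status of its whole leg and that exactly $k$ legs are probed. Let $U$ be the number of removed legs among the $k+c$ unprobed ones. By symmetry,
$$\mathbb E[U]=c-\frac{kc}{2k+c}\ge\frac c2.$$
Given the answers, these $U$ legs form a uniformly random subset of the unprobed legs.

There are $m+c\ell$ nodes besides the seed, so the list omits at least $c\ell$ of them. At most $(c-U)\ell$ of the omitted nodes lie in legs known to be removed. Each of the others, of which there are at least $U\ell$, is a member with conditional probability at least $1-U/(k+c)\ge1/2$. The expected number of missed members is therefore at least $c\ell/4\ge cm/(16k)$. ∎

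At $m=k$, the algorithm of [12] has the better constant and verifies every node it reports. The gain in Theorem 1 is that $m$ can be arbitrarily large while $k$ stays fixed.

## 5. RESULTS: ENUMERATION

Known non-members let us enclose the complement of $C$ as well. This has two effects. The output can be certified, and the error decreases exponentially with the number of queries.

**THEOREM 2.** *Assume (A+) and (A−), and let $w$ be any non-negative integer weights. There are deterministic polynomial-time algorithms that maintain sets $A\subseteq C\subseteq B$ and have the following guarantees for all $0<\varepsilon\le1/2$ simultaneously.*

*(i) Given an integer target $m\ge1$, after $O(b\log(1/\varepsilon))$ queries either $w(A)\ge m$ or $w(B-A)\le\varepsilon m$.*

*(ii) Given no target, $w(B-A)\le\varepsilon\,w(C)$ after*
$$O\bigl(b\log(1/\varepsilon)+b\log\log(4+w(C)/b)\bigr)$$
*queries.*

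*(iii) The algorithm of (ii) reaches $w(B-A)=0$ after $O(b\log(2+w(C)/b))$ queries.*

*The following worst-case lower bounds hold with unit weights, even for randomized algorithms that succeed with probability $1/2$. For $c/m\le\varepsilon\le1/16$, the guarantee in (i) requires $\Omega(c\log(1/\varepsilon))$ queries. For $m\ge16c$, finding communities of size at most $m$ exactly requires $\Omega(c\log(m/c))$ queries. For communities of size at most $m$, the guarantee in (ii) requires $\Omega(\log\log m)$ queries, already when $c=1$ and $\varepsilon=1/2$.*

Taking $w$ to be the indicator of $T$ in (iii) gives $C\cap T=A\cap T$. Since $C-A\subseteq B-A$, part (i) gives $w(A)\ge\min(m,\,w(C)-\varepsilon m)$. These facts yield the statements in the introduction and the abstract.

PROOF. Start with $A=S$ and $B=V-Z$, and call $w(B-A)$ the *gap*. We run Lemma 1 in two ways.

- A *run on $C$* uses $D=C$ and $D_0=S$, so $d=\beta$. If it returns a set $X$, we replace $B$ by $B\cap X$.
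- A *run on $V-C$* uses $D=V-C$ and $D_0=Z$, so $d=\beta'$. If it returns a set $X'$, we replace $A$ by $A\cup(V-X')$.

These updates preserve $A\subseteq C\subseteq B$ for any choice of parameters. We combine them into two operations, each depending on a positive integer $g$ that serves as a guess for $b$.

**Halving the gap.** Let $W$ be the current gap. If $W\le4g$, query every node of positive weight in $B-A$, and update $A$ and $B$ accordingly. This takes at most $4g$ queries and makes the gap zero.

Otherwise, let $\tau=\lfloor W/(4g)\rfloor$, so that $\tau\ge W/(8g)$. Let $w'$ equal $w$ on $B-A$ and zero elsewhere. Run Lemma 1 on $C$ and on $V-C$, using $w'$, $\tau$ and $M=W+1$ both times. Outcome (b) is impossible, so the runs return sets $X$ and $X'$.

A node that remains in $B-A$ lies in $X\cap X'$. If it is a non-member it lies in $X-C$, and if it is a member it lies in $X'\cap C$. The new gap is therefore at most
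$$2\tau\beta+2\tau\beta'=2\tau b.$$
Since $M/\tau\le8g+1$, the two runs make fewer than $16g+4b+4$ queries. When $g\ge b$, the gap is at most $W/2$ after at most $24g$ queries.

**Testing a scale.** Given an integer $Q\ge2g$, the goal is to report either *small*, with $w(B)<2Q$, or *large*, with $w(A)\ge Q$.

Let $\tau=\lfloor Q/(2g)\rfloor$, so that $\tau\ge Q/(4g)$. Run Lemma 1 on $C$ with $w$, $\tau$ and $M=2Q$. In outcome (a) we have $w(B)<2Q$, and we report small.

In outcome (b) we have weights $y\le w$ with $y(V)=2Q$ and $y(C)\ge2Q-2\tau\beta$. Run Lemma 1 on $V-C$ with weights $y$, the same $\tau$, and $M=2Q+1$. This run must return a set $X'\supseteq V-C$ with $y(X'\cap C)\le2\tau\beta'$. After the update,
$$w(A)\ge y(C-X')\ge2Q-2\tau b.$$
If $w(A)\ge Q$, we report large.

In both runs $M/\tau\le8g+1$. When $g\ge b$, we have $2\tau b\le Q$, so the test makes a report after at most $24g$ queries.

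**Guessing the boundary size.** Allow each operation at most $24g$ queries. Say that it *fails* if it requests more, or if it ends without halving the gap or making a report, respectively. Failure is observable. An operation that does not fail has achieved its goal, whether or not $g\ge b$.

Each algorithm below starts with $g=1$. After a failure, it doubles $g$ and starts again, keeping $A$ and $B$. Let $g^*$ be the least power of two that is at least $b$. There is no failure at $g^*$, so all guesses have the form $g=2^{-t}g^*$ with $t\ge0$, and $g^*<2b$. Since $A$ only grows and $B$ only shrinks, a guarantee that has been reached is never lost.

**Part (i).** Test the scale $Q=\max(m,2g)$. If the report is large, then $w(A)\ge m$ and we stop. Otherwise, halve the gap repeatedly until it is zero.

If $m\ge2g$, the gap starts below $2m$, and $\lceil\log(2/\varepsilon)\rceil$ halvings bring it to at most $\varepsilon m$. If $m<2g$, it starts below $4g$, and one halving makes it zero. Under guess $g$, the algorithm thus makes $O(g\log(1/\varepsilon))$ queries before it fails or reaches the guarantee. Summing over the guesses proves (i).

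**Parts (ii) and (iii).** Let $Q_j=2^{j+1}g$ for $j\ge0$. Test $Q_j$ for $j=0,1,2,4,8,\dots$ until a report is small. If this happens at some $j>0$, bisect between the last two indices, keeping a large report at the lower index and a small report at the upper one. We end with an index $j$ that reported small, such that either $j=0$ or $j-1$ reported large.

A large report at an index $i$ proves $Q_i\le w(C)$. Hence every index tried is $O(\log(2+w(C)/g))$, and the number of tests is $O(\log\log(4+w(C)/g))$.

The gap is now less than $2Q_j$. This bound equals $4g$ if $j=0$, and it equals $4Q_{j-1}\le4w(C)$ otherwise. Halve the gap repeatedly until it is zero. It is at most $\varepsilon w(C)$ after $\lceil\log(4/\varepsilon)\rceil$ halvings. It is zero after $O(\log(2+w(C)/g))$ halvings, since any gap of at most $4g$ is closed in one step.

Each operation costs at most $24g$ queries, and it remains to sum over $g=2^{-t}g^*$. With $x=w(C)/b$, we have $w(C)/g\le2^tx$, and
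$$\log(2+2^tx)\le t+\log(2+x),\qquad \log\log(4+2^tx)\le t+\log\log(4+x).$$
Both $\sum_t2^{-t}$ and $\sum_t t\,2^{-t}$ converge, so the totals are as stated in (ii) and (iii).

The number of operations is polynomial in the input length, and each takes polynomial time.

**Lower bounds.** After its random choices are fixed, an algorithm making at most $q$ queries has at most $2^q$ possible outputs. Consider a family of $F$ communities with the same $G$, $S$ and $Z$, in which each output is acceptable for at most $K$ communities. Averaging shows that success probability $1/2$ requires
$$2^qK\ge F/2.\tag{4}$$

Let $m\ge16c$. Following [12], join nodes $s$ and $z$ by $c$ internally disjoint paths, each with $\ell=\lfloor(m-2)/c\rfloor$ interior nodes. Take $S=\{s\}$ and $Z=\{z\}$. A community consists of $s$ and a prefix of the interior of each path. It satisfies both assumptions, has $c$ outgoing edges, and has fewer than $m$ nodes. The number of communities is
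$$F=(\ell+1)^c\ge(m/(2c))^c.$$
For exact recovery $K=1$, so (4) gives $q\ge c\log(m/(2c))-1$.

For (i), the alternative $|A|\ge m$ is impossible on this family. Suppose that $|B-A|\le\varepsilon m$, and that $u_i$ interior nodes of path $i$ lie in $B-A$. At most $u_i+1$ prefixes of that path are consistent with $A$ and $B$. By the inequality of arithmetic and geometric means, and since $\varepsilon m\ge c$, the number of consistent communities is at most
$$\prod_i(u_i+1)\le(1+\varepsilon m/c)^c\le(2\varepsilon m/c)^c.$$
Now (4) gives $q\ge c\log(1/(4\varepsilon))-1$, which is $\Omega(c\log(1/\varepsilon))$ for $\varepsilon\le1/16$.

For (ii), use a single path from $s$ to $z$, and the prefixes whose sizes are the powers of three up to $m$. If two of them, $C\subsetneq C'$, both lie between $A$ and $B$, then $|B-A|\ge\frac23|C'|$. Such an output is acceptable for neither when $\varepsilon=1/2$. So $K=1$ and $F\ge\log_3m$, giving $q\ge\log\log_3m-1$. ∎

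Since $b\le2c$, the first two lower bounds match (i) and (iii). The parallel-path family has about $(n/c)^c$ communities, so the $\Omega(c\log n)$ bound stated in [12] should be read as applying when $c\le n^{1-\Omega(1)}$.

Comparing the two theorems measures the value of known non-members. Without them, the number of missed members can be forced to decay as slowly as $cm/k$ in the budget $k$. With them, once $k$ exceeds a constant multiple of $c$, the shortfall from $\min(m,|C|)$ is at most $m\,2^{-\Omega(k/c)}$, and every reported node is a member.

## 6. RELATED WORK

The model, the two problems, and the parallel-path example come from Kloumann and Kleinberg [12]. Earlier, Afshani et al. [1] studied the recovery of an unknown cut by node queries, with a balance assumption in place of seeds. They obtained a worst-case optimal bound of order $b\log(2+n/b)$, and they also considered approximate recovery.

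Dasarathy, Nowak and Zhu [8] introduced the $S^2$ algorithm, which bisects a shortest path between opposite labels. Suppose that the cut has $r$ components, each $\kappa$-clustered in their sense. After every monochromatic component has been sampled, $S^2$ uses $O(r\log n+b\log\kappa)$ queries. For exact recovery of all of $C$, this can be smaller than our bound when the cut is tightly clustered. Plain bisection also has smaller constants than ours. However, the example in §2 shows that $S^2$ can need $\Omega(\log n)$ queries to determine a constant fraction of $C$, even when $c=2$.

Other query bounds rely on additional structure, such as convexity of the classes [6, 15] or vertex expansion [5]. Requiring that a learner abstain rather than err goes back to Rivest and Sloan [14].

Bounds independent of $n$ are known for non-adaptive sampling. Kleinberg's detection sets [11] and the sample sets of Feige and Mahdian [10] capture small cuts up to an error of $\varepsilon n$. Anand et al. [2] extend them to directed graphs. These bounds are at least linear in $1/\varepsilon$, and they measure error against the whole graph. The counting results of [2] also show that, for a single seed, $C\cap T$ has only $|T|^{O(\beta)}$ possible values. Such a count does not by itself provide informative membership queries.

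The idea of pushing a minimum cut as far from the source as possible, and then branching on its boundary, comes from the theory of important separators of Marx [13] and Chen, Liu and Lu [7]. Diskin et al. [9] use a related exploration to encode the intersection of a fixed set with a connected set of small edge boundary. Networks that trade boundary size against weight are standard in flow-based cluster improvement [3]. The search over scales is the unbounded search of Bentley and Yao [4].

To our knowledge, the new ingredients here are the lower price for known non-members and the choice of query in Lemma 2. Together they make each positive answer account for $\tau$ units of potential while keeping the number of negative answers at most $2d$. We know of no earlier result giving Theorem 1 or Theorem 2 on arbitrary graphs.

## 7. CONCLUSION

When both sides of a community are seeded, $O(b)$ queries suffice to halve the undetermined weight, whatever the graph and the weights. The same procedure confines the search to the scale of the community. As a result, the $\log n$ in the enumeration bound can be replaced by the logarithm of the desired accuracy, given a target size, or by the logarithm of the number of members of interest.

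Two quantitative questions remain. The first is whether the term $b\log\log(4+w(C)/b)$ in Theorem 2(ii) can be reduced to $O(b+\log\log(4+w(C)/b))$. The second concerns the leading constant, which we have not tried to optimize: can Theorem 2(i) be achieved with $c\log(1/\varepsilon)+O(c)$ queries, matching the lower bound above?
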